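# Asymptotic behavior of the multiplicative spherical integral of a block matrix and the logarithm of the operator-valued $S$-transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank one multiplicative spherical integral of a positive $N\times N$ matrix grows like $e^{NH^S}$, where $H^S$ is a primitive of the logarithm of the modified $S$-transform. We ask what becomes of $H^S$ for a $d\times d$ array of $N\times N$ blocks, when the unitary rotation acts only inside the blocks. The spherical integral is then an operator on a polynomial representation of $GL_d$. We fix $d$ and take bounded, uniformly positive block matrices that converge without outliers. For highest weights $\lfloor Nz\rfloor$, with $z$ of any size, we prove that $N^{-1}$ times the logarithm of this operator is asymptotic in norm to the quantization of a scalar function $H$. This gives the limit of its whole spectrum. The asymptotic expansion of $H$ at the origin is a formal Hamiltonian whose time-one flow is the modified form of Dykema's operator-valued $S$-transform. For free factors of mean one, these Hamiltonians combine by the Baker–Campbell–Hausdorff series of the Lie–Poisson bracket.

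## 1 Introduction

### 1.1 Free probability transforms for block matrices

Fix $d\ge1$ and view $A_N,B_N\in M_d\otimes M_N$ as $d\times d$ arrays of $N\times N$ blocks. Conjugate all blocks of $B_N$ by the same Haar matrix $U\in U(N)$, and write $U$ for $1\otimes U$. For bounded convergent sequences, $A_N$ and $UB_NU^*$ become *free with amalgamation* over $M_d$.

The limits belong to $\mathcal A=M_d\otimes\mathcal M$, where $\mathcal M$ is a unital $C^*$-algebra with a faithful tracial state $\tau$. We put $E=\mathrm{id}\otimes\tau$ and $\varphi=\operatorname{Tr}\circ E$, and we write $b$ for $b\otimes1$. The same notation is used for $\mathcal M=M_N$.

If $x\in\mathcal A$ and $E(x)$ is invertible, the equation

$$R=\sum_{n\ge0}E\big[x\,(bR^{-1}x)^n\big],\qquad R(0)=E(x),\tag{1}$$

has a unique analytic solution $R(b)$ for $b\in M_d$ near $0$. The *modified $S$-transform*

$$\tilde S_x(b):=R(b)(1+b)^{-1}\tag{2}$$

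is the matrix inverse of Dykema's transform [1, Definition 2.2]. For $x,y$ free with amalgamation and with invertible expectations, [1, Theorem 1.1] states that

$$\tilde S_{xy}=\tilde S_x*\tilde S_y,\qquad (s*t)(b):=s\big(t(b)\,b\,t(b)^{-1}\big)\,t(b).\tag{3}$$

See [2] for a short proof and [3] for the group theory of this *twisted* product. The twist disappears when $d=1$, and $\ln\tilde S$ is then additive.

### 1.2 Multiplicative spherical integrals and free product

For $d=1$, Mergny and Potters [4] studied the integral

$$\mathcal J_A(k)=\int (UAU^*)_{11}^k\,dU=\frac{\mathrm h_k(A)}{\mathrm h_k(1)},$$

where $\mathrm h_k$ is the complete homogeneous symmetric polynomial of the eigenvalues. It satisfies $\int\mathcal J_{AUBU^*}\,dU=\mathcal J_A\mathcal J_B$. For positive matrices with limiting spectral measure $\mu$ and no outliers, they obtained

$$\lim_{N\to\infty}\frac1N\ln\mathcal J_{A_N}(\lfloor Nz\rfloor)=H^S_\mu(z),\qquad (H^S_\mu)'=\ln\tilde S_\mu\ \text{ near }0.\tag{4}$$

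This is the multiplicative form of the theorem of Guionnet and Maïda [5]. Husson [6] proved it rigorously for the orthogonal and unitary groups, in any fixed rank.

Formula (4) explains the additivity of $\ln\tilde S$ as the additivity of a free energy. We ask what that free energy is for block matrices, where (3) is twisted. The spherical integral is then an operator $\mathcal J_A(\lambda)$, and we study its logarithm under the following assumptions.

* **(A1)** One has $K^{-1}\le A_N\le K$ for some constant $K$. There is a positive $a\in\mathcal A$ such that $E\,P(A_N)\to E\,P(a)$ for every noncommutative polynomial $P$ with coefficients in $M_d$.
* **(A2)** For every Hermitian $w\in M_d$, one has $\min\operatorname{spec}(A_N^{-1}-w)\to\min\operatorname{spec}(a^{-1}-w)$.

Assumption (A1) implies $K^{-1}\le a\le K$. Assumption (A2) excludes outliers. It follows from strong convergence, and for $d=1$ it says that the top eigenvalue tends to the edge.

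We prove three results.

1. Under (A1) and (A2), $N^{-1}\ln\mathcal J_{A_N}(\lfloor Nz\rfloor)$ is asymptotic in norm to the quantization of a scalar function $H_a$, for all $z_1\ge\dots\ge z_d\ge0$ (Theorem 1).
2. If $E(x)$ is positive definite, $\tilde S_x$ is the time-one flow of a formal scalar Hamiltonian $\mathsf H_x$. For free factors of mean one, (3) becomes $\mathsf H_{xy}=\mathsf H_x+\mathsf H_y+\frac12\{\mathsf H_x,\mathsf H_y\}+\cdots$ (Theorem 2).
3. Under (A1) and (A2), $\mathsf H_a$ is the asymptotic expansion of $H_a$ at the origin (Theorem 3).

The closest block result that we know is additive. Bohnacker and Müller [7] express coupled Harish-Chandra–Itzykson–Zuber integrals at small parameters through the $R$-transform over diagonal matrices, and their integrals are scalars. The scalar multiplicativity of the $S$-transform is derived from spherical integrals in [8].

Several of our tools have precedents. Matrix-valued spherical functions go back to Godement [9], and Lemma 1 is a form of a theorem of Rieffel [10]. Limits of logarithmic spectra of norms on spaces of holomorphic sections are known in Kähler geometry [11, 12, 13]. They motivate Theorem 1, although its proof does not use them. Ratios of consecutive coefficients approximate the scalar $S$-transform in [14], and the use of a Jucys–Murphy element as a matrix follows Biane [15].

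Section 2 constructs the integral and finds its limit. Section 3 relates the limit to the $S$-transform. Section 4 treats two examples built from symmetric polynomials.

## 2 Group integral representation and asymptotic behavior

### 2.1 The spherical integral of a block matrix

Let $N\ge d$. For a partition $\lambda$ with at most $d$ rows, let $(\pi_\lambda,V_\lambda)$ be the corresponding representation of $GL_d$, realized inside $(\mathbb C^d)^{\otimes|\lambda|}$.

A permutation $\sigma\in\mathfrak S_k$ acts on $(\mathbb C^d\otimes\mathbb C^N)^{\otimes k}$ as $\sigma_d\otimes\sigma_N$. Put $\Sigma=\sum_\sigma\sigma$ and

$$T_k(A):=\operatorname{Tr}_N\big(A^{\otimes k}\Sigma\big),$$

where $\operatorname{Tr}_N$ is the partial trace over all factors $\mathbb C^N$. This operator commutes with every $\sigma_d$. The operator $T_k(1)=\sum_\sigma N^{\#\text{cycles}(\sigma)}\sigma_d$ acts on the component of type $\lambda$ by the positive number $(N)_\lambda=\prod_{(i,j)\in\lambda}(N+j-i)$. By Schur–Weyl duality we may define $\mathcal J_A(\lambda)\in\operatorname{End}V_\lambda$ by

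$$\mathcal J_A^{(k)}:=T_k(1)^{-1}T_k(A)=\bigoplus_{|\lambda|=k}\mathcal J_A(\lambda)\otimes1 .$$

This is a group integral:

$$\Big(\int(UAU^*)^{\otimes k}\,dU\Big)\Sigma=\big(\mathcal J_A^{(k)}\otimes1\big)\Sigma.\tag{5}$$

Indeed, the average commutes with all $U^{\otimes k}$, so it has the form $\sum_\sigma c_\sigma\otimes\sigma_N$. Since $(1\otimes\sigma_N)\Sigma=(\sigma_d^{-1}\otimes1)\Sigma$, the left side of (5) equals $(Y\otimes1)\Sigma$ for some $Y$. Applying $\operatorname{Tr}_N$ gives $T_k(A)=YT_k(1)$. This also shows that (5) determines $\mathcal J_A^{(k)}$.

Write (5) for $B$, multiply on the left by $A^{\otimes k}$, and apply $\operatorname{Tr}_N$. As $\mathcal J_B^{(k)}\otimes 1$ commutes with $\Sigma$, we obtain the two defining properties used in [4]:

$$\int\mathcal J_{AUBU^*}(\lambda)\,dU=\mathcal J_A(\lambda)\,\mathcal J_B(\lambda),\qquad\mathcal J_1(\lambda)=1.\tag{6}$$

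We need three further properties.

* For $g,g'\in GL_d$, one has $\mathcal J_{gAg'}(\lambda)=\pi_\lambda(g)\mathcal J_A(\lambda)\pi_\lambda(g')$.
* If $0\le A\le B$, then $0\le\mathcal J_A(\lambda)\le\mathcal J_B(\lambda)$. This holds because $A^{\otimes k}\le B^{\otimes k}$ and both commute with $\Sigma\ge0$. Likewise $\pi_\lambda$ is increasing on positive semidefinite matrices.
* Let $X\in\mathbb C^d\otimes\mathbb C^N$ be a centered circular Gaussian vector with covariance $A\ge0$, viewed as a $d\times N$ matrix. Wick's formula gives $T_k(A)=\mathbb E(XX^*)^{\otimes k}$, that is,

$$\mathcal J_A(\lambda)=\frac{\mathbb E\,\pi_\lambda(XX^*)}{(N)_\lambda}.\tag{7}$$

### 2.2 Coherent states

Fix $z_1\ge\dots\ge z_d\ge0$, write $z$ also for the diagonal matrix, and let $\mathcal O_z=\{uzu^*:u\in U(d)\}$. A sequence $\lambda=\lambda(N)$ is *adapted to $z$* if $\lambda/N\to z$ and $\lambda_i=\lambda_{i+1}$ whenever $z_i=z_{i+1}$. Here $\lambda_{d+1}=z_{d+1}=0$. The sequence $\lfloor Nz\rfloor$ is an example.

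Let $v_\lambda$ be a unit highest weight vector, and let $\Pi_u$ be the orthogonal projection onto $\pi_\lambda(u)v_\lambda$. For adapted $\lambda$, it depends only on $uzu^*$. The *symbol* of an operator $L$ and the *quantization* of a function $f\in C(\mathcal O_z)$ are

$$\langle L\rangle(uzu^*)=\operatorname{Tr}(\Pi_uL),\qquad\operatorname{Op}_\lambda(f)=\dim V_\lambda\int f(uzu^*)\,\Pi_u\,du .$$

These maps are positive, unital, contractive and equivariant. They are adjoint to each other for the normalized trace and the Haar measure.

If $\langle L\rangle=0$, the $QR$ decomposition gives $\langle\pi_\lambda(g)v_\lambda,L\pi_\lambda(g)v_\lambda\rangle=0$ on $GL_d$. Treating $g$ and $\bar g$ as independent variables gives $L=0$. Hence $\operatorname{Op}_\lambda$ is onto.

Moreover, $\langle\operatorname{Op}_\lambda f\rangle\to f$ uniformly. To see this, let $u_{(j)}$ be the top left $j\times j$ corner of $u$. The kernel of the map $f\mapsto\langle\operatorname{Op}_\lambda f\rangle$ is the probability density

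$$\dim V_\lambda\prod_j|\det u_{(j)}|^{2(\lambda_j-\lambda_{j+1})}.$$

It concentrates on the stabilizer of $z$, since $\dim V_\lambda$ grows only polynomially.

**Lemma 1.** *Let $\lambda$ be adapted to $z$. Let $L_N\in\operatorname{End}V_\lambda$ be uniformly bounded, with*

$$\|\pi_\lambda(u)L_N\pi_\lambda(u)^*-L_N\|\le C\|u-1\|\qquad(u\in U(d)).\tag{8}$$

*If $\langle L_N\rangle\to f$ pointwise, then $f$ is continuous and $\|L_N-\operatorname{Op}_\lambda f\|\to0$.*

*Proof.* By (8) the symbols are equicontinuous, so they converge uniformly. Choose a polynomial probability density $p$ on $U(d)$ with $\int p(u)\|u-1\|\,du\le\eta$. The operator

$$L_N'=\int p(u)\,\pi_\lambda(u)L_N\pi_\lambda(u)^*\,du$$

is within $C\eta$ of $L_N$. It lies in a finite set of isotypic components that does not depend on $N$.

Let $F$ be the sum of the same components in $C(\mathcal O_z)$, a finite-dimensional space. Surjectivity and equivariance give $L'_N=\operatorname{Op}_\lambda f_N$ with $f_N\in F$. The map $\langle\operatorname{Op}_\lambda\cdot\rangle$ tends to the identity on $F$, so $f_N$ is bounded and $f_N-\langle L_N'\rangle\to0$. Thus $\limsup\|L_N-\operatorname{Op}_\lambda\langle L_N\rangle\|\le2C\eta$, and $\eta$ is arbitrary. ∎

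Define the operators $\hat b_{pq}=N^{-1}d\pi_\lambda(e_{qp})$. They are bounded and their commutators are $O(1/N)$. Raising operators kill $v_\lambda$, and $\|d\pi_\lambda(e_{qp})v_\lambda\|^2=\lambda_p-\lambda_q$ for $q>p$. Hence $\|(\hat b_{pq}-z_p\delta_{pq})v_\lambda\|\to0$. By equivariance and Lemma 1, every polynomial $f$, with its factors in any order, satisfies

$$\|f(\hat b)-\operatorname{Op}_\lambda f\|\to0.\tag{9}$$

By polynomial approximation, $\operatorname{Op}_\lambda$ is therefore asymptotically multiplicative on $C(\mathcal O_z)$. The normalized trace of $\operatorname{Op}_\lambda f$ is $\int f(uzu^*)\,du$. For real continuous $f$, the method of moments now shows that the spectral distribution of $\operatorname{Op}_\lambda f$ tends to the law of $f(uzu^*)$. Since $\min f\le\operatorname{Op}_\lambda f\le\max f$, the extreme eigenvalues tend to $\min f$ and $\max f$.

### 2.3 Asymptotic behavior of the logarithm

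Assume (A1) and (A2), let $\lambda$ be adapted to $z$, and put $L_N=N^{-1}\ln\mathcal J_{A_N}(\lambda)$. We check the hypotheses of Lemma 1, using repeatedly that the logarithm is operator monotone.

**Step 1: regularity.** Monotonicity gives $K^{-|\lambda|}\le\mathcal J_{A_N}(\lambda)\le K^{|\lambda|}$, so $L_N$ is bounded. For $u\in U(d)$, put $r=1+2K^2\|u-1\|$. Then $r^{-1}A_N\le uA_Nu^*\le rA_N$, and so

$$r^{-|\lambda|}\mathcal J_{A_N}(\lambda)\le\pi_\lambda(u)\mathcal J_{A_N}(\lambda)\pi_\lambda(u)^*\le r^{|\lambda|}\mathcal J_{A_N}(\lambda).$$

Taking logarithms gives (8). It remains to prove that the symbols converge.

**Step 2: large deviations.** Put $W_N=XX^*/N$, with $X$ as in (7). Then

$$L_N=\frac1N\ln\mathbb E\,\pi_\lambda(W_N)-c(z)+o(1),\qquad c(z)=\sum_i\big[(1+z_i)\ln(1+z_i)-z_i\big].\tag{10}$$

Let $\mathcal D$ be the set of Hermitian $w\in M_d$ for which $a^{-1}-w$ is positive and invertible. Define

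$$\Phi(w)=-\varphi\big(\ln(a^{-1}-w)+\ln a\big),\qquad I(Q)=\sup_{w\in\mathcal D}\big[\operatorname{Tr}wQ-\Phi(w)\big].\tag{11}$$

On $\mathcal D$ we have $w<K$ and $-\Phi(w)\le\operatorname{Tr}\ln(K-w)+d\ln K$. Thus $I(Q)$ is finite for $Q>0$. For $w\in\mathcal D$, (A2) keeps the spectrum of $A_N^{-1}-w$ positive and away from $0$. Polynomial approximation and (A1) then give

$$\frac1N\ln\mathbb E\,e^{N\operatorname{Tr}wW_N}=-\frac1N\ln\det(1-wA_N)\to\Phi(w).\tag{12}$$

We claim that for every $Q>0$ and every neighborhood $O$ of $Q$,

$$\liminf\frac1N\ln\mathbb P(W_N\in O)\ge-I(Q).\tag{13}$$

Since $\Phi$ need not be steep, we argue directly. For positive invertible $s$ in the $C^*$-algebra generated by $M_d$ and $a$, set

$$D(s)=\varphi(a^{-1}s-1-\ln s+\ln a),\qquad I_0(Q)=\inf\{D(s):E(s)=Q\}.$$

Suppose first that $s=P(a)\ge\delta>0$ for a self-adjoint polynomial $P$. Under the Gaussian law with covariance $\max(P(A_N),\delta)$, the entries of $W_N$ have variance $O(1/N)$, so $W_N\to E(s)$ in probability. The entropy of this law relative to the original one is $N(D(s)+o(1))$. The entropy inequality gives the lower bound $-D(s)$ whenever $E(s)$ is interior to $O$. By density, (13) holds with $I_0$ in place of $I$.

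The function $I_0$ is finite and convex on the open positive cone. Let $w$ be a subgradient at $Q$, and put $y=a^{-1}-w$. For all $s$,

$$\operatorname{Tr}wQ-I_0(Q)\ \ge\ \varphi(ws)-D(s)=\varphi(1-ys+\ln s-\ln a).$$

Take $s=1+ty_-$, where $y_-$ is the negative part of $y$, and let $t\to\infty$. Faithfulness forces $y\ge0$. Now take $s=(y+\eta)^{-1}$. The right side is at least $\Phi(w-\eta)$, so $I_0(Q)\le I(Q)+\eta\operatorname{Tr}Q$. Letting $\eta\downarrow0$ proves (13).

**Step 3: reduction to a finite sum.** Fix $\varepsilon>0$. We construct positive definite $Q_1,\dots,Q_\ell$ such that the operators

$$M(\nu,n):=\sum_{j=1}^\ell e^{-nI(Q_j)}\pi_\nu(Q_j)$$

satisfy, for large $N$,

$$e^{-C\varepsilon N}M(\lambda,N)\le\mathbb E\,\pi_\lambda(W_N)\le e^{C\varepsilon N}M(\lambda,N).\tag{14}$$

Here $C$ depends only on $d,K,z$.

Take $Q_1=1$. We have $\pi_\lambda(W_N)\le(\operatorname{Tr}W_N)^{|\lambda|}$ and $\mathbb E\,e^{N\operatorname{Tr}W_N/(2K)}\le2^{dN}$. So for $\rho$ large, the event $\operatorname{Tr}W_N>\rho$ contributes at most $e^{-NI(1)}$.

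For $Q\ge0$ with $\operatorname{Tr}Q\le\rho$, put $Q'=Q+\varepsilon$. Choose $w\in\mathcal D$ with $\operatorname{Tr}wQ'-\Phi(w)>I(Q')-\varepsilon$. Since $w<K$, the open set

$$\big\{Y:\ Y<Q',\quad\operatorname{Tr}wY-\Phi(w)>I(Q')-(dK+1)\varepsilon\big\}$$

contains $Q$. By (12) and Markov's inequality, $W_N$ lies in this set with probability at most $e^{-NI(Q')+(dK+2)\varepsilon N}$ for large $N$. On that event, $\pi_\lambda(W_N)\le\pi_\lambda(Q')$. A finite subcover gives the remaining $Q_j$ and the upper bound in (14).

For any $Q>0$, applying (13) to the event $W_N>e^{-\varepsilon}Q$ gives, for large $N$,

$$\mathbb E\,\pi_\lambda(W_N)\ge e^{-NI(Q)-C\varepsilon N}\pi_\lambda(Q).\tag{15}$$

Averaging over the $Q_j$ and enlarging $C$ gives the lower bound.

**Step 4: subadditivity.** Fix $u\in U(d)$ and put

$$G(\nu,n)=\big\langle\pi_\nu(u)v_\nu,\ \ln M(\nu,n)\,\pi_\nu(u)v_\nu\big\rangle .$$

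Then $|G(\nu,n)|\le C'(1+|\nu|+n)$ for a constant $C'$. Discarding the cross terms of a tensor product gives

$$M(\nu,n)\otimes M(\nu',n')\ \ge\ \sum_je^{-(n+n')I(Q_j)}\,\pi_\nu(Q_j)\otimes\pi_{\nu'}(Q_j).$$

The right side preserves the copy of $V_{\nu+\nu'}$ generated by $v_\nu\otimes v_{\nu'}$, and acts there as $M(\nu+\nu',n+n')$. Take logarithms and evaluate on $\pi_\nu(u)v_\nu\otimes\pi_{\nu'}(u)v_{\nu'}$. This yields

$$G(\nu+\nu',n+n')\le G(\nu,n)+G(\nu',n').\tag{16}$$

Let $\nu^n$ be the partition with gaps $\nu_i^n-\nu_{i+1}^n=\lfloor n(z_i-z_{i+1})\rfloor$. The difference $\nu^{n+n'}-\nu^n-\nu^{n'}$ is a partition of bounded size. Hence $G(\nu^n,n)$ is subadditive up to a constant, and $G(\nu^n,n)/n$ converges by Fekete's lemma.

For $n_\pm=\lfloor(1\pm\eta)N\rfloor$ and large $N$, both $\lambda-\nu^{n_-}$ and $\nu^{n_+}-\lambda$ are partitions of size $O(\eta N)$. By (16), and since $\eta$ is arbitrary, $G(\lambda,N)/N$ has the same limit.

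By (10) and (14), the upper and lower limits of $\langle L_N\rangle(uzu^*)$ differ by at most $2C\varepsilon$. So the symbols converge. The $Q_j$ were chosen using only $\Phi$, $K$, $z$ and $\varepsilon$, so the limit does not depend on the sequences $A_N$ and $\lambda$. Lemma 1 now gives our first result.

**Theorem 1.** *Assume (A1) and (A2). There is a real function $H_a$ on the positive semidefinite $d\times d$ matrices, depending only on $a$ and continuous on each $\mathcal O_z$, such that for every $z$ and every sequence $\lambda$ adapted to $z$,*

$$\boxed{\ \lim_{N\to\infty}\Big\|\frac1N\ln\mathcal J_{A_N}(\lambda)-\operatorname{Op}_\lambda(H_a)\Big\|=0\ }\tag{17}$$

*In particular, the spectral distribution of $N^{-1}\ln\mathcal J_{A_N}(\lambda)$ tends to the law of $H_a(uzu^*)$ for Haar $u\in U(d)$. Its extreme eigenvalues tend to the extreme values of $H_a$ on $\mathcal O_z$.*

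**Remark:** The upper edge is explicit. If $q_1\ge\dots\ge q_d$ are the eigenvalues of $Q$, then $\|\pi_\lambda(Q)\|=\prod_iq_i^{\lambda_i}$. Taking norms in (14) and (15) gives

$$\max_{\mathcal O_z}H_a=\sup_{Q>0}\Big[\sum_iz_i\ln q_i-I(Q)\Big]-c(z).\tag{18}$$

## 3 Link with the operator-valued $S$-transform

### 3.1 The Hamiltonian of the $S$-transform

Consider formal series $s(b)$ with values in $M_d$ and with $s(0)$ invertible. Each defines a map of pairs in $GL_d\times M_d$,

$$\Theta_s(g,b)=\big(s(b)g,\ \kappa_s(b)\big),\qquad\kappa_s(b)=s(b)\,b\,s(b)^{-1}.$$

One has $\Theta_{s*t}=\Theta_s\circ\Theta_t$, and these series form a group under $*$.

For a scalar series $f$ without constant term, define $\nabla f$ by $df=\operatorname{Tr}(\nabla f\,db)$. Let $\operatorname{Exp}(tf)=g_t$ be the solution of

$$\partial_tg_t=\nabla f(g_tbg_t^{-1})\,g_t,\qquad g_0=1.\tag{19}$$

This equation is solved degree by degree and defines a one-parameter group for $*$. Its solution is analytic near $b=0$ if $f$ is a polynomial. The curve $b_t=g_tbg_t^{-1}$ is the Hamiltonian flow of $f$ for the *Lie–Poisson bracket*

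$$\{f,f'\}(b)=\operatorname{Tr}\big(b\,[\nabla f,\nabla f']\big).$$

**A closed form.** To $s$ we attach the one-form $\omega_s=\operatorname{Tr}(b\,s^{-1}ds)$, and we call $s$ *closed* if $d\omega_s=0$. Differentiating the product in (3) gives $\omega_{s*t}=\omega_t+\kappa_t^*\omega_s$. Hence products of closed series are closed. Every $\operatorname{Exp}f$ is closed, because (19) gives

$$\partial_t\omega_{g_t}=\operatorname{Tr}\big(b_t\,d(\nabla f(b_t))\big)=d\big[\operatorname{Tr}(b_t\nabla f(b_t))-f(b_t)\big].$$

The series $\tilde S_x$ is also closed. Put $w=bR^{-1}$ and $\phi=\sum_{n\ge1}\varphi((wx)^n)/n$. Traciality and (1) give $d\phi=\operatorname{Tr}(R\,dw)$. Using (2) and $b=wR$, we find

$$\omega_{\tilde S_x}=\operatorname{Tr}(w\,dR)-\operatorname{Tr}db+d\ln\det(1+b)=d\big[\ln\det(1+b)-\phi\big].$$

**The logarithm.** Suppose that $E(x)=e^c$ with $c$ Hermitian. We solve $\operatorname{Exp}f=\tilde S_x$ by induction on the degree, starting from $f=\operatorname{Tr}(cb)$.

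Assume that $f$ has degree at most $m$ and that $\operatorname{Exp}f=\tilde S_x+O(b^m)$. Then

$$\operatorname{Exp}(-f)*\tilde S_x=1+r+O(b^{m+1}),$$

with $r$ homogeneous of degree $m$. This series is closed, so the form $\operatorname{Tr}(b\,dr)$ is closed. So is $\operatorname{Tr}(r\,db)=d\operatorname{Tr}(br)-\operatorname{Tr}(b\,dr)$. Therefore $r=\nabla p$ with $p$ homogeneous of degree $m+1$, and

$$\tilde S_x=\operatorname{Exp}f+e^c\,\nabla p+O(b^{m+1}).$$

For $q$ homogeneous of degree $m+1$, variation of constants in (19) gives

$$\operatorname{Exp}(f+q)=\operatorname{Exp}f+e^c\,\nabla(\Lambda q)+O(b^{m+1}),\qquad(\Lambda q)(b)=\int_0^1q(e^{tc}be^{-tc})\,dt .$$

In an eigenbasis of $c$, the map $\Lambda$ multiplies each monomial by a positive number. Thus $\Lambda q=p$ has exactly one solution, and the induction continues in a unique way.

**The group law.** The maps $\Theta_{\operatorname{Exp}(tf)}$ are the flow of the derivation $X_f$ given by $X_fg=\nabla f\,g$ and $X_fb=[\nabla f,b]$. By symmetry of the Hessian,

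$$[X_{f'},X_f]\,g=\Big([\nabla f,\nabla f']+\nabla^2f\big([\nabla f',b]\big)-\nabla^2f'\big([\nabla f,b]\big)\Big)g=\nabla\{f,f'\}\,g .$$

All these derivations annihilate $g^{-1}bg$, so $[X_{f'},X_f]=X_{\{f,f'\}}$.

If $f$ and $f'$ are $O(b^2)$, the derivations raise the degree in $b$. The pullback by $\Theta_{\operatorname{Exp}f}\circ\Theta_{\operatorname{Exp}f'}$ is $e^{X_{f'}}e^{X_f}$, and the Baker–Campbell–Hausdorff formula applies degree by degree. It gives $\operatorname{Exp}f*\operatorname{Exp}f'=\operatorname{Exp}\mathrm{BCH}(f,f')$. Together with (3), this proves the following.

**Theorem 2.** *Let $x\in\mathcal A$ with $E(x)$ positive definite. There is a unique scalar formal series $\mathsf H_x=\operatorname{Tr}(b\ln E(x))+O(b^2)$ such that $\tilde S_x=\operatorname{Exp}\mathsf H_x$. If $x,y$ are free with amalgamation over $M_d$ and $E(x)=E(y)=1$, then*

$$\boxed{\ \mathsf H_{xy}=\mathrm{BCH}(\mathsf H_x,\mathsf H_y)=\mathsf H_x+\mathsf H_y+\tfrac12\{\mathsf H_x,\mathsf H_y\}+\cdots\ }\tag{20}$$

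**Remark:** For $d=1$, equation (19) says that $\mathsf H_x'=\ln\tilde S_x$, and all brackets vanish. For any $d$, a Poisson bracket has mean zero on each unitary orbit, by Liouville's theorem. So in the setting of (20), the average $\int\mathsf H_x(ubu^*)\,du$ is exactly additive.

**Remark:** For positive invertible $a$, the series $\mathsf H_a$ is real on Hermitian matrices. Write $\kappa=\kappa_{\tilde S_a}$, so that $\kappa(b)=Rw$. Taking adjoints in (1) gives $R(\kappa(b)^*)=R(b)^*$, and hence $\tilde S_a(\kappa(b)^*)^*=\tilde S_a(b)$. Thus $b\mapsto(\tilde S_a(b^*)^*)^{-1}$ is the inverse of $\tilde S_a$ for the product $*$. By the adjoint of (19), this series is also $\operatorname{Exp}(-\mathsf H_a^\dagger)$, where $f^\dagger(b)=\overline{f(b^*)}$. Uniqueness gives $\mathsf H_a^\dagger=\mathsf H_a$.

### 3.2 Ratios of consecutive spherical integrals

To compare $\mathsf H_a$ with $H_a$, we add one tensor factor at a time. On $(\mathbb C^d)^{\otimes k}$ we have $\hat b_{pq}=N^{-1}\sum_{j\le k}e_{qp}^{(j)}$, where the superscript indicates the factor. We regard an operator on $k+1$ factors as a $d\times d$ matrix of operators on the first $k$. In particular,

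$$\hat b:=\sum_{p,q}\hat b_{pq}\otimes e_{pq}=\frac1N\sum_{j\le k}(j,k+1)$$

is a sum of transpositions divided by $N$.

Let $\mathfrak Q_\varepsilon$ be the $C^*$-algebra of bounded families $(Y_{N,k})_{k\le\varepsilon N}$ of operators on $(\mathbb C^d)^{\otimes k}$, modulo the families with $\max_k\|Y_{N,k}\|\to0$. In $M_d(\mathfrak Q_\varepsilon)$, the matrix $\hat b$ is Hermitian, has norm at most $\varepsilon$, and has commuting entries. Any function of $b$ that is analytic near $0$ can therefore be evaluated at $\hat b$ when $\varepsilon$ is small. It is represented by its power series, with the factors in any fixed order.

A *tower* is a family $J=(J_k)_{k\ge0}$, depending on $N$, of invertible operators on $(\mathbb C^d)^{\otimes k}$ that commute with permutations, with $J_0=1$. We write $J_k$ also for $J_k\otimes1$. The tower *has ratio $s$*, where $s$ is an analytic germ with $s(0)$ invertible, if for all small $\varepsilon$ the family $J_k^{-1}J_{k+1}$ is bounded and

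$$J_k^{-1}J_{k+1}=s(\hat b)\quad\text{in }M_d(\mathfrak Q_\varepsilon).$$

**Lemma 2.** *Under (A1), the tower $\mathcal J_{A_N}^{(k)}$ has ratio $\tilde S_a$.*

*Proof.* For a set $\Gamma$ of tensor factors, let $t_\Gamma$ be the copy of $N^{-|\Gamma|}T_{|\Gamma|}(A_N)$ acting on them. It is positive definite. For $i\notin\Gamma$, put $R_{\Gamma,i}=t_\Gamma^{-1}t_{\Gamma\cup i}$. For the cycle $\gamma=(1\,2\,\cdots\,n+1)$, put

$$Z_n=N^{-1}\operatorname{Tr}_N\big(A_N^{\otimes(n+1)}\gamma\big).$$

Up to the unitary factor $\gamma_d$, this is the normalized partial trace of a product of $n+1$ copies of $A_N$ sharing a single space $\mathbb C^N$. Thus $\|Z_n\|\le K^{n+1}$. Multiplying on the left by $w^{\otimes n}\otimes 1$ and tracing out the first $n$ factors gives $E[A_N(wA_N)^n]$.

Sort the permutations of $\Gamma\cup i$ by the cycle containing $i$. This gives

$$t_{\Gamma\cup i}=\sum_{n\ge0}N^{-n}\sum_{j_1,\dots,j_n}t_{\Gamma\setminus\{j_1,\dots,j_n\}}\,Z_n^{(j_1,\dots,j_n,i)},$$

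where the $j_l$ are distinct elements of $\Gamma$. With $\Gamma_l=\Gamma\setminus\{j_1,\dots,j_l\}$, multiplication by $t_\Gamma^{-1}$ yields

$$R_{\Gamma,i}=E(A_N)+\sum_{n\ge1}N^{-n}\sum_{j_1,\dots,j_n}R_{\Gamma_1,j_1}^{-1}\cdots R_{\Gamma_n,j_n}^{-1}\,Z_n^{(j_1,\dots,j_n,i)}.\tag{21}$$

For $|\Gamma|\le\varepsilon N$ and small $\varepsilon$, induction on $|\Gamma|$ gives $\|R_{\Gamma,i}^{-1}\|\le2K$. Indeed, $E(A_N)\ge K^{-1}$, while the sum in (21) has norm at most $K\sum_{n\ge1}(2K^2\varepsilon)^n\le(2K)^{-1}$.

Let $R$ solve (1) for $x=a$. Let $\delta$ be the distance in $M_d(\mathfrak Q_\varepsilon)$ between $R_{\{1,\dots,k\},k+1}$ and $R(\hat b)$. For small $\varepsilon$, their inverses differ by at most $4K^2\delta$. In (21), replace each $R_{\Gamma_l,j_l}^{-1}$ by

$$\sum_{p,q}(R^{-1})_{pq}(\hat b)\,e_{pq}^{(j_l)}.$$

For fixed $n$, removing $n$ factors changes each $\hat b_{pq}$ by $O(1/N)$. The series in $n$ converges uniformly in $N$. So the replacement changes (21), in $M_d(\mathfrak Q_\varepsilon)$, by at most

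$$2K^2\delta\sum_{n\ge1}n(2K^2\varepsilon)^n\le\delta/2 .$$

For fixed $n$, expand $Z_n$ in matrix units. Up to $o(1)$, we may move the operators $(R^{-1})_{pq}(\hat b)$ to the left and allow repeated indices $j_l$. We also have $N^{-1}\sum_jy^{(j)}=\operatorname{Tr}(y\hat b)$ for $y\in M_d$. By the contraction formula for $Z_n$ and (A1), the $n$-th term becomes the function $E[a(bR^{-1}a)^n]$ evaluated at $\hat b$. By (1), these terms and $E(a)$ sum to $R(\hat b)$. Hence $\delta\le\delta/2$, so $\delta=0$.

Finally, $T_{k+1}(1)=N\,T_k(1)(1+\hat b)$. Therefore

$$\big(\mathcal J_{A_N}^{(k)}\big)^{-1}\mathcal J_{A_N}^{(k+1)}=R_{\{1,\dots,k\},k+1}\,(1+\hat b)^{-1},$$

which equals $\tilde S_a(\hat b)$ by (2). ∎

For a polynomial $f$ without constant term, let $\hat f_k$ be $f(\hat b)$ on $k$ factors, with each monomial symmetrized. It commutes with permutations. It is self-adjoint when $f$ is real on Hermitian matrices.

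**Lemma 3.** *If $J$ has ratio $s$ and $|t|\le1$, then the tower $J_k(t)=e^{tN\hat f_k}J_k$ has ratio $\operatorname{Exp}(tf)*s$.*

*Proof.* Adding a factor replaces $\hat b_{pq}$ by $\hat b_{pq}\otimes1+N^{-1}1\otimes e_{qp}$. Thus $N(\hat f_{k+1}-\hat f_k)=P_N(\hat b)$, where $P_N=P+O(1/N)$ is a matrix of noncommutative polynomials in the entries. On commuting entries, $P=\nabla f$.

Put $S(t)=J_k(t)^{-1}J_{k+1}(t)$. Since $J_{k+1}(t)$ commutes with $\hat b$, we have $J_k(t)^{-1}\hat bJ_k(t)=S\hat bS^{-1}$. Conjugation by $J_k(t)$ acts entry by entry, so

$$\partial_tS=P_N(S\hat bS^{-1})\,S.\tag{22}$$

Let $C_0$ bound all $P_N$ on the unit ball. As long as $\|S\hat bS^{-1}\|\le1$, we have $\|S(t)^{\pm1}\|\le e^{C_0|t|}\|S(0)^{\pm1}\|$. Since $\|\hat b\|\le\varepsilon$, this condition persists for $|t|\le1$ when $\varepsilon$ is small and $N$ is large.

Equation (22) therefore passes to $M_d(\mathfrak Q_\varepsilon)$, with $P$ in place of $P_N$. By (19), $(\operatorname{Exp}(tf)*s)(\hat b)$ solves the same equation with the same initial value. Uniqueness for locally Lipschitz equations in a Banach algebra concludes the proof. ∎

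### 3.3 Expansion near the origin

Let $J$ be a tower of positive definite operators with ratio $s$. Let $f$ be a polynomial without constant term, real on Hermitian matrices, with $s=\operatorname{Exp}f+O(b^m)$ for some $m\ge1$. Put

$$F_k=e^{-N\hat f_k/2},\qquad Y_k=F_kJ_kF_k>0 .$$

The operator $Y_k^{-1}Y_{k+1}$ is conjugate, by $F_k$, to

$$\big[(F_kJ_k)^{-1}F_{k+1}J_{k+1}\big]\,\big[F_kF_{k+1}^{-1}\big]^{-1}.$$

By Lemma 3, the two brackets are $(\operatorname{Exp}(-f/2)*s)(\hat b)$ and $\operatorname{Exp}(f/2)(\hat b)$. These two functions of $b$ agree up to $O(b^m)$. So for small $\varepsilon$, large $N$ and $k\le\varepsilon N$, the spectrum of $Y_k^{-1}Y_{k+1}$ lies within $O(\varepsilon^m)$ of $1$.

Since both operators are positive, this means that

$$e^{-C\varepsilon^m}Y_k\le Y_{k+1}\le e^{C\varepsilon^m}Y_k,$$

with $C$ independent of $\varepsilon$. Iterating from $Y_0=1$ gives

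$$e^{-CN\varepsilon^{m+1}}\,e^{N\hat f_k}\ \le\ J_k\ \le\ e^{CN\varepsilon^{m+1}}\,e^{N\hat f_k}\qquad(k\le\varepsilon N).\tag{23}$$

By Lemma 2 and Section 3.1, this applies to $J=\mathcal J_{A_N}$ and to the truncation $f=\mathsf H_a^{\le m}$ of $\mathsf H_a$ at degree $m$. Take logarithms in (23), restrict to $V_\lambda$, and choose $\varepsilon=2\operatorname{Tr}z$. Taking symbols and using (9) and (17), we obtain the following.

**Theorem 3.** *Assume (A1) and (A2). For every $m\ge1$, as $b\to0$ among positive semidefinite matrices,*

$$\boxed{\ H_a(b)=\mathsf H_a^{\le m}(b)+O(\|b\|^{m+1}),\qquad\operatorname{Exp}\mathsf H_a=\tilde S_a\ }\tag{24}$$

When $E(a)=1$, equations (1) and (2) give $\tilde S_a(b)=1+E(aba)-b+O(b^2)$. Hence

$$H_a(b)=\tfrac12\operatorname{Tr}\big(b\,E(aba)-b^2\big)+O(\|b\|^3).$$

For $d=1$, this is the quadratic term of $H^S$ computed in [4].

**Remark:** The function $H_a$ on the whole cone and the germ $\tilde S_a$ determine each other. One direction is (24). Conversely, $\tilde S_a$ determines the moments $\varphi((wa)^n)$, hence the spectral measure of $a^{1/2}wa^{1/2}$ for each Hermitian $w$. This gives $\mathcal D$ and $\Phi(w)=-\varphi(\ln(1-a^{1/2}wa^{1/2}))$, from which $H_a$ was constructed.

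**Remark:** The brackets in (20) also govern the spectrum of the averaged product (6). Let $A_N$ and $A_N'$ satisfy (A1), with limits $a$ and $a'$ of mean one. Let

$$\mathsf G=\mathrm{BCH}\big(\tfrac12\mathsf H_{a'},\ \mathrm{BCH}(\mathsf H_a,\tfrac12\mathsf H_{a'})\big).$$

Each term of this symmetric series has an even number of brackets, so $\mathsf G$ is real on Hermitian matrices. For $\lambda$ adapted to $z$, let $\xi_i$ be the ordered eigenvalues of $\int\mathcal J_{A_NUA'_NU^*}(\lambda)\,dU$, and $\gamma_i$ those of $\operatorname{Op}_\lambda(\mathsf G^{\le m})$. Then, as $z\to0$,

$$\limsup_{N\to\infty}\ \max_i\big|N^{-1}\ln\xi_i-\gamma_i\big|=O(\|z\|^{m+1}).$$

Indeed, the eigenvalues of a product of two positive definite operators are positive and increasing in each factor. By (6) and (23), we may therefore replace the product by $e^{N\hat f'_k/2}e^{N\hat f_k}e^{N\hat f'_k/2}$, where $f=\mathsf H_a^{\le m}$ and $f'=\mathsf H_{a'}^{\le m}$. By Lemma 3, this positive tower has ratio $\operatorname{Exp}\mathsf G^{\le m}+O(b^m)$. Applying (23) to it, and then (9), gives the claim.

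## 4 Examples from symmetric polynomials

Let $B_N\in M_N$ satisfy (A1) and (A2) with $d=1$, with limit $x_0\in\mathcal M$ of law $\mu$.

Take first $A_N=1\otimes B_N$. The Frobenius formula shows that $\mathcal J_{A_N}(\lambda)$ is the scalar $\mathrm s_\lambda(B_N)/\mathrm s_\lambda(1)$, a normalized Schur polynomial. So $H_a$ is constant on each orbit. The functions $\Phi$ and $I$ in (11) are sums over eigenvalues of their scalar versions. Comparing (18) with its case $d=1$ and with (4), we get

$$H_a(uzu^*)=\sum_iH^S_\mu(z_i).$$

This agrees with the finite rank formula conjectured in [4] and proved in [6].

Next, let $p\in M_d$ be a rank one orthogonal projection, and take

$$A_N=p\otimes B_N+(1-p)\otimes1 .$$

The symmetric tensors split as $\bigoplus_n\mathrm{Sym}^n(\mathbb C^N)\otimes\mathrm{Sym}^{k-n}(\mathbb C^{d-1}\otimes\mathbb C^N)$. By Schur's lemma, the average in (5) acts on the $n$-th summand by $\mathrm h_n(B_N)/\mathrm h_n(1)$. Thus $\mathcal J_{A_N}(\lambda)$ is this function of the operator $n=d\pi_\lambda(p)$. Consecutive values have ratios in $[K^{-1},K]$, so the convergence in (4) is locally uniform. We obtain, on the whole positive cone,

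$$H_a(b)=H^S_\mu(\operatorname{Tr}pb).$$

For $d=2$, the limiting spectral distribution in Theorem 1 is the image under $H^S_\mu$ of the uniform law on $[z_2,z_1]$.

Now form $a$ and $a'$ in this way from projections $p,p'$ and free variables $x_0,x_0'$ of mean one and variances $v,v'$. Then $a$ and $a'$ are free with amalgamation, and Theorems 2 and 3 give

$$\mathsf H_{aa'}-\mathsf H_a-\mathsf H_{a'}=\frac{vv'}2\operatorname{Tr}(pb)\,\operatorname{Tr}(p'b)\,\operatorname{Tr}\big(b[p,p']\big)+O(b^4).$$

When $vv'>0$ and the projections do not commute, additivity fails at the third order.

## Conclusion

For positive block matrices satisfying (A1) and (A2), the multiplicative spherical integral is an operator whose logarithm has a classical limit $H_a$ at every $z$. This function extends $H^S$. The relation $(H^S)'=\ln\tilde S$ becomes the statement that the expansion of $H_a$ generates the operator-valued $S$-transform. For factors of mean one, Dykema's twisted product becomes the Baker–Campbell–Hausdorff product of these expansions.

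We have treated the unitary group, with $d$ fixed and without outliers. We do not claim that the series $\mathsf H_a$ converges, and we have no closed formula for $H_a$ in general. The results of [11, 12, 13] suggest that, on each orbit, $H_a$ is the initial velocity of a geodesic in the space of Kähler potentials. Proving this could give a description of its singularities at large $z$.

## References

[1] K. J. Dykema. On the S-transform over a Banach algebra. arXiv:math/0501083, 2005.

[2] R. Speicher. A short proof for the twisted multiplicativity property of the operator-valued S-transform. arXiv:2207.03896, 2022.

[3] K. Ebrahimi-Fard and T. Ringeard. A post-group theoretic perspective on the operator-valued S-transform in free probability. arXiv:2402.16450, 2024.

[4] P. Mergny and M. Potters. Asymptotic behavior of the multiplicative counterpart of the Harish-Chandra integral and the S-transform. arXiv:2007.09421, 2020.

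[5] A. Guionnet and M. Maïda. A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222:435–490, 2005.

[6] J. Husson. Asymptotic behavior of multiplicative spherical integrals and S-transform. arXiv:2108.11842, 2021.

[7] L.-P. V. G. Bohnacker and R. R. Müller. On the asymptotic of coupled spherical integrals: an operator-valued extension of the free Fourier transform. arXiv:2608.03273, 2026.

[8] B. Collins, N. Delporte, M. Nagatsu and R. Toriumi. Rank-one HCIZ integrals and multiplicative convolutions. arXiv:2610.02892, 2026.

[9] R. Godement. A theory of spherical functions I. *Trans. Amer. Math. Soc.* 73, 1952.

[10] M. A. Rieffel. Matrix algebras converge to the sphere for quantum Gromov–Hausdorff distance. *Mem. Amer. Math. Soc.* 168, 2004.

[11] B. Berndtsson. Probability measures related to geodesics in the space of Kähler metrics. Preprint, 2009.

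[12] H. Chen and C. Maclean. Distribution of logarithmic spectra of the equilibrium energy. *Manuscripta Math.* 146, 2015.

[13] S. Finski. Submultiplicative norms and filtrations on section rings. Preprint, 2022.

[14] O. Arizmendi, K. Fujie, D. Perales and Y. Ueda. S-transform in finite free probability. arXiv:2408.09337, 2024.

[15] P. Biane. Representations of symmetric groups and free probability. *Adv. Math.* 138, 1998.
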